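# How many error moments does deconvolution need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating a density with $\alpha$ derivatives from $n$ observations contaminated by errors $\sigma Z$. The scale $\sigma\le1$ and the first $m$ moments of $Z$ are known, and the next absolute moment is bounded. The known moments are those of an ordinary smooth or supersmooth reference density with finite moments of all orders. Under a two-sided tail condition, which holds for normal, logistic and Laplace references, we find the order of the minimax mean integrated squared error, uniformly in $n$, $\sigma$ and $m$. For $m+1\ge\alpha$ it is the known-error rate plus $(\sigma/\Omega_{m+1})^{2\alpha}$, where $\Omega_{m+1}$ is a partial sum of Carleman's series. With a suitable kernel and bandwidth, the deconvolution kernel density estimator attains this order for any admissible working error law. Under the same conditions, we also find the minimax rate when the moment restrictions hold conditionally and the error may otherwise depend arbitrarily on the latent variable. The tail condition cannot be dropped: for independent errors with the moments of the exponential law, Carleman's sum must be replaced by a quantity of order $(m/\ln m)^{1/2}$.

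*Key words and phrases:* Carleman's condition, error misspecification, kernel method, minimax rate, moment problem, non-classical errors.

*Running title:* Deconvolution from error moments.

## 1 Introduction

Suppose that we observe independent and identically distributed (i.i.d.) variables

$$Y_j=X_j+\sigma Z_j,\qquad X_j\sim f_X,\quad Z_j\sim G,\qquad j=1,\ldots,n,\tag{1.1}$$

where $Z_j$ is independent of $X_j$, and that we wish to estimate $f_X$. Write $\phi_g$ for the Fourier transform of a function or law $g$, and $\widehat\phi_Y$ for the empirical characteristic function of the data. Given a kernel $K$, a bandwidth $h$ and a working law $\eta$ for $Z$, the deconvolution kernel density estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) is

$$\tilde f_\eta(x;h)=\frac1{2\pi}\int e^{-itx}\,\widehat\phi_Y(t)\,\frac{\phi_K(ht)}{\phi_\eta(\sigma t)}\,dt.\tag{1.2}$$

Its rates for $\eta=G$ and fixed $\sigma$ were found by Fan (1991a,b).

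Extending Fan (1992), Delaigle (2008) let $\sigma$ vary with $n$. Her Theorems 2.1 and 2.2 give the order of the Mean Integrated Squared Error (MISE) of (1.2) when $G$ is known. Her Theorem 3.1 treats the low-order estimator of Carroll and Hall (2004), which uses a fixed number of moments of $G$, and shows that it has the error-free rate when $\sigma$ is small enough. These theorems describe particular estimators at two extremes of knowledge about the error. They leave open what is achievable with $m$ moments, and how large $m$ must be before the moments are as useful as the whole law.

For known errors with vanishing variance, Gugushvili and van Es (2008) proved asymptotic normality of (1.2), and Durot and Mukherjee (2024) obtained minimax bounds in Wasserstein distance. Meister (2004) studied misspecification for fixed $\sigma$. Jochmans and Weidner (2018) and Evdokimov and Zeleneev (2024) developed corrections of fixed order for small errors that may depend on the latent variable, for distribution functions and regression curves respectively.

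There is also a literature on how well moments determine a law. Carleman (1926) showed that they determine it if $\sum_j(\mathrm E|Z|^j)^{-1/j}=\infty$. Klebanov and Mkrtchyan (1986) used partial sums of this series to bound the distance between laws with common moments. See Freud, Giroux and Rahman (1978) and Koehler and Wu (2025) for related results on polynomial approximation. Deconvolution requires control of the *relative* error in a characteristic function, at frequencies where that function may be exponentially small. To our knowledge, the resulting minimax rates have not been determined.

In section 2 we obtain these rates for all $n$, $\sigma\le1$ and $m$, under regularity conditions on a reference density that has the known moments. In section 3 we remove the independence of $X$ and $Z$. Section 4 evaluates the rates for common error laws, section 5 concludes, and the appendix contains the proofs.

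## 2 Rates of convergence when $m$ moments are known

Fix an integer $\alpha\ge1$ and $L>0$. As in Delaigle (2008), let $\mathcal F_{\alpha,L}$ be the class of $\alpha$ times continuously differentiable densities with $\|f^{(\alpha)}\|_\infty<L$ and $\int\{f^{(\alpha)}\}^2<L$. Our upper bounds use only the second constraint.

The known moments are those of a reference law $G_0$, with density $f_0$ and characteristic function $\phi_0$. Let $\lambda_j=(\int|z|^jf_0)^{1/j}$, which is nondecreasing in $j$. **Throughout, $m\ge1$ and $p=m+1$.** The admissible error laws are

$$\mathcal G_m=\Big\{G:\ \int z^j\,dG=\int z^j\,dG_0\ \text{ for }1\le j\le m,\quad\int|z|^p\,dG\le2\lambda_p^p\Big\}.$$

Members of $\mathcal G_m$ need not have densities, and their characteristic functions may vanish. We study

$$R_{n,\sigma,m}=\inf_{\widehat f}\ \sup_{f_X\in\mathcal F_{\alpha,L}}\ \sup_{G\in\mathcal G_m}\mathrm{MISE}(\widehat f),$$

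where the infimum is over all estimators. The following conditions concern only the reference law.

**Condition A**

(A1) $\lambda_j<\infty$ for all $j$.

(A2) For some $\beta>0$ and $d\ge1$, $f_0$ is either ordinary smooth,

$$d^{-1}(1+|t|)^{-\beta}\le|\phi_0(t)|\le d(1+|t|)^{-\beta}\quad\text{for all }t,\tag{2.1}$$

or supersmooth,

$$d^{-1}\exp(-d|t|^\beta)\le|\phi_0(t)|\le d\exp(-|t|^\beta/d)\quad\text{for all }t.\tag{2.2}$$

**Condition B**

There is $B\ge1$ such that, for all $j\ge1$, $f_0(z)\ge B^{-j}$ whenever $|z|\le\lambda_j/B$.

Condition B says that both tails are as heavy as the moments suggest. It holds for every symmetric unimodal density with finite moments and $\sup_j\lambda_{2j}/\lambda_j<\infty$; see section 4.

Let $K$ be a real kernel such that $\phi_K$ is supported on $[-1,1]$ and $\sup_{t\ne0}|1-\phi_K(t)|/|t|^\alpha<\infty$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on $\alpha$, $L$, $f_0$, $K$ and the bandwidth factor $C_0$ below. **They never depend on $n$, $\sigma$ or $m$.**

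Put $a=\sigma n^{1/(2\alpha+1)}$ and

$$h_0=\begin{cases}n^{-1/(2\alpha+1)}\max(1,a)^{2\beta/(2\alpha+2\beta+1)}&\text{under (2.1)},\\ n^{-1/(2\alpha+1)}&\text{under (2.2), if }a\le e,\\ \sigma(\ln a)^{-1/\beta}&\text{under (2.2), if }a>e.\end{cases}$$

Then $h_0^{2\alpha}$ is the known-error rate in Theorems 2.1 and 2.2 of Delaigle (2008). Finally, define Carleman's sum

$$\Omega_p=\sum_{j=1}^p\lambda_j^{-1}.$$

**Theorem 2.1.** *For model* (1.1)*, assume Condition A and let $q=\min(\alpha,p)$. The following hold for all $n\ge1$, $0<\sigma\le1$ and $m\ge1$.*

*(i) If $h=C_0\max(h_0,\sigma/\Omega_p)$, with $C_0$ a large enough constant, then* (1.2) *is well defined for every $\eta\in\mathcal G_m$, and*

$$\sup_{\eta,\,G\in\mathcal G_m}\ \sup_{f_X\in\mathcal F_{\alpha,L}}\mathrm{MISE}\{\tilde f_\eta(\cdot;h)\}\lesssim h_0^{2\alpha}+(\sigma/\Omega_p)^{2q}.$$

*(ii) If Condition B also holds, then*

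$$R_{n,\sigma,m}\asymp h_0^{2\alpha}+(\sigma/\Omega_p)^{2q}.$$

Thus, under Conditions A and B and for $p\ge\alpha$, the known-error rate is attainable if and only if

$$\Omega_p\gtrsim\sigma/h_0.\tag{2.3}$$

For fixed $\sigma$, the risk tends to zero as $n,m\to\infty$ if and only if Carleman's series diverges. The lower bound uses only error densities bounded by $2f_0$, so imposing that stronger tail restriction would not change the rate.

**Comparison with the low-order estimator.** For fixed $m$, the rate is $n^{-2\alpha/(2\alpha+1)}+\sigma^{2q}$. In this case the upper bound needs only $\lambda_p<\infty$ in place of Condition A; see the remark after its proof.

Cases (ii) and (iii) of Theorem 3.1 of Delaigle (2008) assume $k>\alpha$ derivatives and $k$ finite moments. They give the orders $(\sigma^{2\alpha}/n)^{2\alpha/(4\alpha+1)}$ and $\sigma^{2k}$. With smoothness $k$, a kernel adapted to it and $m=k-1$, our bound is $n^{-2k/(2k+1)}+\sigma^{2k}$. This is of smaller order in the first case and of the same order in the second. Under Conditions A and B, Theorem 2.1 shows further that no estimator improves on $\sigma^{2k}$ with a fixed number of moments, and that additional moments divide this term by a factor of exact order $\Omega_p^{2k}$.

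**Choice of the working law.** Delaigle (2008, section 3.2) recommends an ordinary smooth working law in order to limit the variance. With the bandwidth of Theorem 2.1, all working laws in $\mathcal G_m$, including discrete ones, achieve the stated bound.

**One-sided errors.** The standard exponential density satisfies Condition A with $\beta=1$, and has $\Omega_p\asymp\ln p$. It violates Condition B, and its moments are much more informative than Carleman's sum suggests.

**Theorem 2.2.** *For model* (1.1)*, let $f_0(z)=e^{-z}1_{\{z>0\}}$. Then, for all $n\ge1$, $0<\sigma\le1$ and $m\ge1$ with $p\ge\alpha$,*

$$R_{n,\sigma,m}\asymp h_0^{2\alpha}+\Big(\frac{\sigma^2\ln p}{p}\Big)^{\alpha}.$$

## 3 Rates of convergence without independence

Now let the pairs $(X_j,Z_j)$ be i.i.d., with

$$Y_j=X_j+\sigma Z_j,\qquad X_j\sim f_X,\qquad Z_j\mid X_j=x\ \sim\ G_x\in\mathcal G_m.\tag{3.1}$$

The family $(G_x)$ is unknown and is only required to be measurable in $x$. In particular, $Y$ need not have a density, and the expansion of $f_X$ in derivatives of $f_Y$ that motivates the low-order estimator is unavailable. Let $R^*_{n,\sigma,m}$ be the minimax MISE over $f_X\in\mathcal F_{\alpha,L}$ and all such families. Define

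$$\Omega_{p,k}=\sum_{j=1}^p\lambda_{\max(j,k)}^{-1},\qquad\ell=\min\{p,\lceil\ln(e/\sigma)\rceil\},\qquad h_*=\frac{\sigma^{p/(\alpha+p)}}{\Omega_{p,\ell}}.$$

**Theorem 3.1.** *For model* (3.1)*, under Conditions A and B, we have, for all $n\ge1$, $0<\sigma\le1$ and $m\ge1$,*

$$R^*_{n,\sigma,m}\asymp h_0^{2\alpha}+h_*^{2\alpha}.$$

*This order is attained by* (1.2) *for every $\eta\in\mathcal G_m$, with $h=C_0\max(h_0,h_*)$ and $C_0$ a large enough constant.*

Dependence has two effects. First, it lowers the power of $\sigma$. For fixed $m$, the error-free rate is attainable if and only if $\sigma\lesssim n^{-(\alpha+p)/\{p(2\alpha+1)\}}$. This effect disappears once $p\gtrsim\ln(e/\sigma)$.

Second, each of the first $\ell$ terms of Carleman's sum is replaced by the $\ell$th. For normal moments this costs only a constant factor. Consequently, $m\ge\ln n$ normal conditional moments give the rates of Delaigle's Theorem 2.2 for every $\sigma\le1$, with neither normality nor independence.

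## 4 Examples

We first verify Condition B for a symmetric unimodal $f_0$ with $\lambda_{2j}\le D\lambda_j<\infty$. The Paley–Zygmund and Markov inequalities, applied to $|Z|^j$ with $Z\sim f_0$, give

$$P(|Z|>\lambda_j/2)\ge D^{-2j}/4,\qquad P(|Z|>8D^2\lambda_j)\le D^{-2j}/8.$$

Hence $16D^2\lambda_jf_0(\lambda_j/2)\ge D^{-2j}/8$. Since $\lambda_j$ grows at most polynomially, Condition B follows.

All the densities below therefore satisfy Conditions A and B. For $f_0\propto\exp(-|z|^\gamma)$ with $0<\gamma<2$, we use $\lambda_j\asymp j^{1/\gamma}$ and the fact that $\phi_0$ is proportional to a symmetric stable density, so that (2.1) holds with $\beta=1+\gamma$. The last column expresses (2.3) when $a\to\infty$ and $p\ge\alpha$.

| Reference density | $\Omega_p$ | Known-error rate attainable in model (1.1) if and only if |
|---|---|---|
| normal | $p^{1/2}$ | $p\gtrsim\ln a$ |
| logistic | $\ln p$ | $\ln p\gtrsim\ln a$ |
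| $\propto e^{-\lvert z\rvert^\gamma}$, $1<\gamma<2$ | $p^{1-1/\gamma}$ | $p^{1-1/\gamma}\gtrsim a^{(2\alpha+1)/(2\alpha+2\gamma+3)}$ |
| Laplace | $\ln p$ | $\ln p\gtrsim a^{(2\alpha+1)/(2\alpha+5)}$ |
| $\propto e^{-\lvert z\rvert^\gamma}$, $0<\gamma<1$ | $1$ | never |

The usual ranking of error laws can be reversed. With $\sigma=1$ and $m\asymp\ln n$, the minimax risk has order $(\ln n)^{-\alpha}$ for normal moments and $(\ln\ln n)^{-2\alpha}$ for Laplace moments.

In model (3.1), $\Omega_{p,\ell}\asymp p^{1/2}$ for the normal density, and $\Omega_{p,\ell}\asymp1+\ln(p/\ell)$ for the logistic and Laplace densities.

## 5 Conclusion

Under Conditions A and B, one formula connects deconvolution with a few known error moments to deconvolution with a known error law. The sampling term is governed by the smoothness of the reference density, and the cost of knowing only moments is governed by its tails. A second formula covers errors that depend on the latent variable.

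We have determined orders of magnitude, not exact constants, and our bandwidths depend on $\alpha$ and on the reference law. Outside Condition B, we have a general upper bound for independent errors, but have found the exact order for all $m$ with $m+1\ge\alpha$ only for the exponential density.

## A Proofs of the main results

For $G\in\mathcal G_m$ let $\Delta_G=\phi_G-\phi_0$. Its derivatives of orders $0,\ldots,m$ vanish at zero. Put $\Psi(u)=\sup_{|s|\le u}|\phi_0(s)|^{-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Since $|\phi_X|\le1$, we have $\int|t|^{2j}|\phi_X(t)|^2dt\lesssim1$ for $0\le j\le\alpha$ and $f_X\in\mathcal F_{\alpha,L}$.

**Accuracy of the working characteristic function.** Fix $G\in\mathcal G_m$. For $j\le p$ put $N_j=\frac12\int|z|^j\,d(G+G_0)$, and for $j\ge1$ put $r_j=N_j/N_{j-1}$. By the Cauchy–Schwarz inequality, $r_j$ is nondecreasing. Even moments of $G$ up to order $m$ are those of $G_0$, and its $p$th absolute moment is at most $2\lambda_p^p$. Hence Lyapunov's inequality gives

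$$\lambda_j^j/2\le N_j\le2\lambda_{j+1}^j,\qquad1\le j\le p.\tag{A.1}$$

The next lemma uses the argument of Bang (1953); see also Nazarov, Sodin and Volberg (2004).

**Lemma A.1.** *Let $0\le k\le p$ and $T_k=e^{-1}\sum_{i=k+1}^pr_i^{-1}$. Then $|\Delta_G^{(j)}(u)|\le2e^{j-k}N_j$ for $0\le j\le p$ and $|u|\le T_k$. In particular, $|\Delta_G^{(j)}(u)|\lesssim e^{-k}$ on this interval for $j\le\min(p,\alpha+1)$.*

*Proof.* We always have $|\Delta_G^{(j)}|\le2N_j$, so only $j<k$ needs attention. We use downward induction on $k$. For $k=p$ we have $T_p=0$ and the claim holds.

Suppose it holds for $k\ge1$, and let $|u|\le T_k$, $|s|\le(er_k)^{-1}$ and $j<k$. Use Taylor's formula with the $k$th derivative in the remainder, and $N_{j+i}\le N_jr_k^i$ for $j+i\le k$. This gives

$$|\Delta_G^{(j)}(u+s)|\le2\sum_{i=0}^{k-j}\frac{|s|^i}{i!}e^{j+i-k}N_{j+i}\le2e^{j-k}N_j\exp(er_k|s|)\le2e^{j-k+1}N_j,$$

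which is the claim for $k-1$. The last assertion follows from (A.1). □

The following uncertainty inequality shows that this error remains small after division by $\phi_0$.

**Lemma A.2.** *Under Condition A, $\Omega_k\lesssim k$, and there is $c_1>0$ such that $\Psi(c_1\Omega_k)\lesssim e^{k/4}$ for all $k\ge1$.*

*Proof.* Clearly $\Omega_k\le k/\lambda_1$, which also settles the ordinary smooth case.

Under (2.2), interpolate $\mathrm{Re}\,\phi_0$ at the $k$ points $T(1+i/k)$, $0\le i<k$, and evaluate at zero. The absolute values of the Lagrange coefficients sum to at most

$$\sum_{i=0}^{k-1}\frac{(2k)^{k-1}}{i!\,(k-1-i)!}\le(4e)^k.$$

As $|\phi_0^{(k)}|\le\lambda_k^k$, the remainder formula yields

$$1\le(4e)^kd\exp(-T^\beta/d)+(2T\lambda_k)^k/k!.$$

For $T=Ck^{1/\beta}$ with $C$ large, the first term is at most $1/2$. Therefore $\lambda_k\gtrsim k^{1-1/\beta}$ and $\Omega_k\lesssim k^{1/\beta}$. Since $\Psi(u)\le d\exp(du^\beta)$, a small enough $c_1$ gives the result. □

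**Proof of Theorem 2.1(i).** Carleman's inequality states that $\sum_j(x_1\cdots x_j)^{1/j}\le e\sum_jx_j$ for nonnegative $x_j$. With $x_j=r_j^{-1}$ and (A.1), it gives, for some $c_2\in(0,1)$,

$$\sum_{j=1}^pr_j^{-1}\ge\frac1e\sum_{j=1}^pN_j^{-1/j}\ge\frac1{2e}\sum_{j=2}^{p+1}\lambda_j^{-1}\ge c_2\Omega_p.$$

In the other direction, $r_j^{-1}\le N_j^{-1/j}\le2/\lambda_j$.

Set $\Omega_0=0$ and let $k<p$ be the largest integer with $\Omega_k\le c_2\Omega_p/4$. Then, for every $G$,

$$T_k\ge c_2\Omega_p/(2e),\qquad\Omega_p<4\Omega_{k+1}/c_2\lesssim k+1.$$

Let $\kappa\le\min\{c_2/(2e),c_1c_2/4\}$ and $|u|\le\kappa\Omega_p$. Lemma A.1 and Taylor's formula give $|\Delta_G(u)|\lesssim e^{-k}|u|^q$, while Lemma A.2 gives $\Psi(\kappa\Omega_p)\lesssim e^{k/4}$. Hence

$$\frac{|\Delta_G(u)|}{|\phi_0(u)|}\le C\Big(\frac{|u|}{\Omega_p}\Big)^q\le\frac12\qquad\text{for }|u|\le\kappa\Omega_p,\ G\in\mathcal G_m.\tag{A.2}$$

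Here $C$ does not depend on $\kappa$, and the last inequality holds after decreasing $\kappa$. On the same interval, for $\eta,G\in\mathcal G_m$, we deduce

$$|\phi_\eta(u)|\ge|\phi_0(u)|/2,\qquad|\phi_G(u)/\phi_\eta(u)-1|\lesssim(|u|/\Omega_p)^q.\tag{A.3}$$

Take $C_0\ge1/\kappa$, so that $\sigma/h\le\kappa\Omega_p$. The estimator is then well defined. By Parseval's identity, its integrated squared bias is at most a constant times

$$\int|\phi_X(t)|^2\{|ht|^{2\alpha}+|\sigma t/\Omega_p|^{2q}\}\,dt\lesssim h^{2\alpha}+(\sigma/\Omega_p)^{2q}\lesssim h_0^{2\alpha}+(\sigma/\Omega_p)^{2q},$$

where we used $\sigma/\Omega_p\le\lambda_1$.

The integrated variance is at most a constant times $(nh)^{-1}\Psi(\sigma/h)^2$, and

$$(nh)^{-1}\Psi(\sigma/h)^2\lesssim h_0^{2\alpha}\qquad\text{for }h\ge C_0h_0.\tag{A.4}$$

Under (2.1), this follows from $nh_0^{2\alpha+1}\asymp(1+\sigma/h_0)^{2\beta}$. Under (2.2), it is immediate if $a\le e$. If $a>e$ and $C_0^\beta\ge2d$, then $\Psi(\sigma/h)^2\lesssim a$, whereas $nh_0^{2\alpha+1}=a^{2\alpha+1}(\ln a)^{-(2\alpha+1)/\beta}\gtrsim a$. □

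*Remark.* For fixed $m$, suppose only that $\lambda_p<\infty$. Taylor's formula gives (A.2) and $\Psi\le2$ on a fixed neighbourhood of zero. The same calculation, with $h=C_0\max(n^{-1/(2\alpha+1)},\sigma)$, gives the bound $n^{-2\alpha/(2\alpha+1)}+\sigma^{2q}$, with constants that now depend on $m$.

**Tools for the lower bounds.** Put $\|f\|_*=\max(\|f^{(\alpha)}\|_\infty/L,\ \|f^{(\alpha)}\|_2/\sqrt L)$. A smooth density belongs to $\mathcal F_{\alpha,L}$ if $\|f\|_*<1$. Convolution with a probability law does not increase this seminorm.

The first tool adapts the method of Fan (1991a,b) so that it is uniform in $\sigma$. We use Meyer wavelets, which Pensky and Vidakovic (1999) employed for deconvolution.

**Lemma A.3.** *Under Condition A, if $G=G_0$ is known, the minimax MISE over $\mathcal F_{\alpha,L}$ in model* (1.1) *is at least $ch_0^{2\alpha}$.*

*Proof.* Let $\psi$ be a real Schwartz function with orthonormal integer translates and Fourier transform supported on $2\pi/3\le|t|\le8\pi/3$. For $0<h\le1$, put $H=H_0/h$, where the constant $H_0\ge1$ is so large that the Cauchy density $b_H$ of scale $H$ has $\|b_H\|_*\le1/2$. With $J=\lfloor H/h\rfloor$, $\gamma=ch^\alpha H^{-1/2}$ and $\psi_j(x)=\psi(x/h-j)$, define

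$$f_\theta=b_H+\gamma\sum_{j=1}^J\theta_j\psi_j,\qquad\theta\in\{0,1\}^J.$$

We have $\sum_j|\psi_j(x)|\lesssim(1+x^2/H^2)^{-1}$ and $\gamma H\le cH_0^{1/2}$. The $\alpha$th derivative of the perturbation has supremum norm $\lesssim\gamma h^{-\alpha}$ and $L_2$ norm $\lesssim\gamma h^{-\alpha}(Jh)^{1/2}$. Thus, for $c$ small, $f_\theta\in\mathcal F_{\alpha,L}$ and $f_\theta\ge b_H/2$.

Let $P_0$ be the law of $\sigma Z$ under $G_0$. Since $\sigma\le1\le H$, we have $f_\theta*P_0\gtrsim b_H$. If two values of $\theta$ differ only in coordinate $j$, the $\chi^2$ divergence between the corresponding laws of $Y_1$ is therefore at most

$$C\gamma^2H\int\Big\{1+\frac{(x-jh)^2}{H^2}\Big\}(\psi_j*P_0)^2(x)\,dx\lesssim h^{2\alpha+1}\sup_{2\sigma/h\le u\le9\sigma/h}\{|\phi_0(u)|^2+\sigma^2h^2|\phi_0'(u)|^2\},$$

by Parseval's identity.

The Landau–Kolmogorov inequality on a half-line states that $\|g'\|_\infty\le C_k\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}$. Apply it to $\phi_0$ on $[u,\infty)$.

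Under (2.1), an integer $k\ge\max(2,\beta)$ gives $|\phi_0'(u)|\lesssim(1+u)^{1-\beta}$. As $\sigma h(1+\sigma/h)\le2$, the supremum above is $\lesssim(1+\sigma/h)^{-2\beta}$, and we take $h=h_0$. Under (2.2), $k=2$ shows that the supremum is $\lesssim\exp\{-(\sigma/h)^\beta/d\}$, and we take $h$ to be a small constant multiple of $h_0$.

In both cases $n\chi^2\lesssim1$, so the Kullback–Leibler divergences between neighbouring laws of the sample are bounded. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the minimax Hamming risk for $\theta$ is $\gtrsim J$. By orthogonality, the minimax MISE is $\gtrsim J\gamma^2h\gtrsim h_0^{2\alpha}$. □

The second tool exchanges part of the signal with the error. This is a familiar device when the error law is unknown; see, for example, Butucea and Matias (2005).

**Lemma A.4.** *Let $G_1\in\mathcal G_m$, $0<w\le1$ and $t\ge2w$. Suppose that $|\Delta_{G_1}(\sigma s)|\ge D>0$ and $|\phi_0(\sigma s)|\le D_0$ whenever $|s-t|\le w$. Then, with $c$ depending only on $w$, $\alpha$ and $L$,*

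$$R_{n,\sigma,m}\ge c\min\Big(D,\frac{D\,t^{-\alpha}}{D+D_0}\Big)^2,\qquad R^*_{n,\sigma,m}\ge c\min(D,t^{-\alpha})^2.$$

*Proof.* Let $b$ be a dilated Fejér density with $\phi_b$ supported on $[-w,w]$ and $\|b\|_*\le1/2$. Put $b_t(x)=b(x)\cos(tx)$, which integrates to zero. Let $P_i$ be the law of $\sigma Z$ under $G_i$, and let $g=b_t*(P_1-P_0)$. Then

$$\|g\|_2\ge D\|b_t\|_2=D\|b\|_2/\sqrt2,\qquad\|b_t*P_i\|_2\le(1+D_0/D)\|g\|_2\quad(i=0,1).$$

Moreover, $\|v\|_*\lesssim t^\alpha\|v\|_2$ for any $v$ whose Fourier transform is supported on $\{s:\big||s|-t\big|\le w\}$. In each model we exhibit two admissible configurations with the same law of $Y$. The minimax risk is then at least one quarter of the squared distance between their target densities.

For model (1.1), let $\theta=\min[1,\,cD/\{(D+D_0)t^\alpha\|g\|_2\}]$. For $c$ small, both densities $(b+\theta b_t)*P_i$ belong to $\mathcal F_{\alpha,L}$. Pair the $i$th with the error law $G_{1-i}$. Both pairs give $Y$ the law $(b+\theta b_t)*P_0*P_1$. The targets differ by $b*(P_1-P_0)+\theta g$, a sum of orthogonal terms, so their distance is at least $\theta\|g\|_2$.

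For model (3.1), let $\theta=\min\{1,c/(t^\alpha\|g\|_2)\}$ and fix a sign. Draw $W\sim b$, and set $I=1$ with probability $\{1\pm\theta\cos(tW)\}/2$ and $I=0$ otherwise. Given $(W,I)$, draw independent $V\sim P_I$ and $Z\sim G_{1-I}$, and put $X=W+V$.

The law of $Z$ given $X$ is a mixture of $G_0$ and $G_1$, so it lies in $\mathcal G_m$. For either sign, $Y$ has law $b*P_0*P_1$. The two densities of $X$ are $b*(P_0+P_1)/2\pm\theta g/2$. They lie in $\mathcal F_{\alpha,L}$ for $c$ small, and their distance is $\theta\|g\|_2$. □

It remains to construct $G_1$. In part (i) below we start from the classical product of sinc functions used for non-quasi-analytic classes (see Hörmander, 1983, section 1.3). We then truncate it and restore its moments.

**Lemma A.5.** *Assume (A1) and Condition B. There are constants $C_1\ge4B$ and $c_3\in(0,1)$ with the following properties.*

*(i) For each $1\le k\le p$, some $G_1\in\mathcal G_m$ satisfies $|\Delta_{G_1}(u)|\gtrsim B^{-k}$ whenever $|u-C_1\Omega_{p,k}|\le B/\lambda_k$.*

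*(ii) Some $G_1\in\mathcal G_m$ satisfies $|\Delta_{G_1}(u)|\ge(c_3u\lambda_p/p)^p$ for $0\le u\le p/\lambda_p$.*

*Proof.* If $|v|\le f_0$ and $\int z^jv(z)\,dz=0$ for $0\le j\le m$, then $f_0+v$ is the density of a law $G_1\in\mathcal G_m$ with $\Delta_{G_1}=\phi_v$. Put $x_j=\lambda_j/B$, so that $f_0\ge B^{-j}$ on $[-x_j,x_j]$. Write $\operatorname{sinc}x=\sin(x)/x$.

(i) Let $M\ge2B^2$ be a constant to be chosen. Put $v_j=M/x_{\max(j,k)}$ and $S=\sum_{j\le p}v_j=MB\,\Omega_{p,k}$, so that $S\ge1/x_k$. Define

$$Q(z)=\frac{\sin(2Sz)}{\pi z}\prod_{j=1}^p\operatorname{sinc}(v_jz).$$

Its Fourier transform is the indicator of $[-2S,2S]$ convolved with the uniform densities on $[-v_j,v_j]$. It takes values in $[0,1]$, equals one on $[-S,S]$, and vanishes outside $[-3S,3S]$.

Let $\Lambda$ be the triangular density on $[-x_k/2,x_k/2]$, with $\phi_\Lambda(s)=\operatorname{sinc}^2(x_ks/4)$, and set

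$$\nu(z)=x_k\cos(4Sz)\,(Q*\Lambda)(z).$$

Then $\phi_\nu=0$ on $[-S,S]$, and $\phi_\nu(u)\ge x_k/4$ for $|u-4S|\le1/x_k$. Fourier inversion gives $|\nu|\le x_k\Lambda(0)=2$. Using $|\operatorname{sinc}x|\le1/|x|$ for the first $j$ factors, we also get

$$|\nu(z)|\le\frac{x_k}{|z|}\Big(\frac{2x_j}{M|z|}\Big)^j\qquad\text{for }|z|\ge x_j,\ k\le j\le p.\tag{A.5}$$

On $x_j\le|z|\le x_{j+1}$, with $k\le j<p$, this is at most $B^{-2j}\le f_0(z)$. Consequently $|\nu|\le2B^kf_0$ on $[-x_p,x_p]$. Taking $j=p$ in (A.5) gives

$$\tau:=\int_{|z|>x_p}|z/x_p|^m|\nu(z)|\,dz\le2x_k(2/M)^p.$$

Thus the moments of $\nu$ of orders $0,\ldots,m$ exist. They vanish because $\phi_\nu=0$ near zero.

Let $\Pi$ be the projection of $\nu$, in $L_2[-x_p,x_p]$, on the polynomials of degree at most $m$. In terms of the Legendre polynomials $\mathsf P_j$, the vanishing moments give

$$\Pi(z)=-\sum_{j=0}^m\frac{2j+1}{2x_p}\,\mathsf P_j(z/x_p)\int_{|y|>x_p}\nu(y)\,\mathsf P_j(y/x_p)\,dy.$$

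We have $|\mathsf P_j(x)|\le1$ on $[-1,1]$ and $|\mathsf P_j(x)|\le|2x|^j$ outside. Hence, on $[-x_p,x_p]$,

$$|\Pi|\le p^22^m\tau/(2x_p)\le p^2(4/M)^px_k/(2x_p).$$

Choose $M$, depending only on $B$, so large that for all $p$ we have $|\Pi|\le B^{-p}$ on this interval and $\tau+\int_{-x_p}^{x_p}|\Pi|\le x_k/8$.

The function $v=(3B^k)^{-1}(\nu-\Pi)1_{[-x_p,x_p]}$ has the required vanishing moments and satisfies $|v|\le f_0$. For $|u-4S|\le1/x_k$, it has $|\phi_v(u)|\ge x_kB^{-k}/24\gtrsim B^{-k}$. This proves (i) with $C_1=4MB$.

(ii) Split an interval of length $(p+1)\delta$ centred at zero, where $\delta=x_p/p$, into consecutive intervals $I_0,\ldots,I_p$ of length $\delta$. Put

$$v=(2B)^{-p}\sum_{j=0}^p(-1)^j\binom pj1_{I_j}.$$

Then $|v|\le f_0$, and $v$ annihilates polynomials of degree at most $m$ because it is a $p$th difference. Moreover,

$$|\phi_v(u)|=B^{-p}\delta\,|\sin(u\delta/2)|^p\,|\operatorname{sinc}(u\delta/2)|.$$

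The result follows from $u\delta\le1$ and $\delta\ge\lambda_1/(Bp)\ge c^p$. □

**Proof of Theorem 2.1(ii).** By part (i) and Lemma A.3, it suffices to prove that $R_{n,\sigma,m}\gtrsim(\sigma/\Omega_p)^{2q}$. We apply Lemma A.4 with $D_0=1$.

If $p\ge\alpha$, use Lemma A.5(i) with $k=1$, and take $t=C_1\Omega_p/\sigma$, $w=\min(1,B/\lambda_1)$ and $D\asymp1$. The resulting bound is of order $t^{-2\alpha}\asymp(\sigma/\Omega_p)^{2\alpha}$.

If $p<\alpha$, then $\Omega_p\asymp1$. Use Lemma A.5(ii), and take $w=\min\{1,1/(3\lambda_\alpha)\}$, $t=2w$ and $D\asymp\sigma^p$. The resulting bound is of order $\sigma^{2p}$. □

**Proof of Theorem 2.2.** Put $\Omega'=(p/\ln p)^{1/2}$.

*Upper bound.* The Laguerre polynomials $L_j$ are orthonormal for $f_0$ and satisfy $zL_j=-(j+1)L_{j+1}+(2j+1)L_j-jL_{j-1}$. The coefficients of $e^{iuz}$ in this basis are $e_j(u)=(-iu)^j/(1-iu)^{j+1}$. Let $N=\lfloor m/2\rfloor$, suppose that $N\ge\alpha$, and put $F_u=\sum_{j<N}e_j(u)L_j$. Then $F_0=1$, and the recurrence gives

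$$\partial_uF_u-izF_u=iN\{e_{N-1}(u)L_N-e_N(u)L_{N-1}\}.$$

Since $2N\le m$, the right side has the same norm in $L_2(G)$ for every $G\in\mathcal G_m$. Integrating $\partial_u(e^{-iuz}F_u)$, we obtain

$$\|F_u-e^{iu\,\cdot}\|_{L_2(G)}\le2N|u|\{u^2/(1+u^2)\}^{(N-1)/2}.$$

As $\int F_u\,dG=\int F_u\,dG_0$, it follows that

$$|\Delta_G(u)|\le4N|u|^\alpha\exp\Big\{-\frac{N-\alpha}{2(1+u^2)}\Big\}.$$

Let $\kappa^2=1/\{12(\alpha+2)\}$. For $p$ large and $|u|\le\kappa\Omega'$, the exponential is at most $p^{-\alpha-2}$. Since $|\phi_0(u)|=(1+u^2)^{-1/2}$, (A.2) holds for large $p$ with $\Omega'$ in place of $\Omega_p$. The rest of the proof of Theorem 2.1(i) applies unchanged. For the finitely many other values of $p$, we have $\Omega'\asymp\Omega_p$, and Theorem 2.1(i) applies directly.

*Lower bound.* Let $g(x)=x^{1/2}e^{-x}L_p^{(1/2)}(x)1_{\{x>0\}}$. By orthogonality, its moments of orders $0,\ldots,m$ vanish. Formulae 22.10.14 and 22.14.13 of Abramowitz and Stegun (1964) give, for $x>0$,

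$$g(x)=\frac1{\sqrt\pi\,p!}\int_0^\infty e^{-s}s^p\sin(2\sqrt{sx})\,ds,\qquad|L_p^{(1/2)}(x)|\le\frac{\Gamma(p+3/2)}{p!\,\Gamma(3/2)}\,e^{x/2}.$$

Using $\min(1,y)\le y^{1/4}$, we deduce

$$|g(x)|\lesssim\min\{1,(px)^{1/2}e^{-x/2}\}\lesssim p^{1/8}e^{-x/10}.$$

For $c$ small, $f_0(z)+cp^{-1/8}g(10z)$ is therefore the density of a law $G_1\in\mathcal G_m$. By Rodrigues' formula,

$$|\phi_g(v)|=\frac{\Gamma(p+3/2)}{p!}\,\frac{|v|^p}{(1+v^2)^{p/2+3/4}}.$$

For $2\Omega'\le v\le6\Omega'$ we have $(1+v^{-2})^{-p/2}\ge p^{-1/8}$, and so

$$|\Delta_{G_1}(10v)|\gtrsim p^{1/4}v^{-3/2}\gtrsim1/\Omega',\qquad|\phi_0(10v)|\le1/\Omega'.$$

Lemma A.4, with $t=40\Omega'/\sigma$, $w=1$ and $D\asymp D_0\asymp1/\Omega'$, gives $R_{n,\sigma,m}\gtrsim(\sigma/\Omega')^{2\alpha}$. Lemma A.3 supplies the other term. □

**Proof of Theorem 3.1.** Condition B at index $2j$ gives

$$\lambda_j^j\ge\frac{2B^{-2j}}{j+1}\Big(\frac{\lambda_{2j}}B\Big)^{j+1}.$$

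Hence

$$\lambda_{2j}\lesssim\lambda_j\qquad\text{and}\qquad\lambda_j\lesssim j^C.\tag{A.6}$$

Write $\ell_0=\lceil\ln(e/\sigma)\rceil$ and $\Omega_*=\Omega_{p,\ell}$. Then $e^{-\ell_0}\le\sigma\le e^{2-\ell_0}$ and $1/\lambda_{\ell_0}\le\Omega_*\le\Omega_p$.

*Upper bound.* For a small constant $\kappa$, put $U=\kappa\sigma/h_*=\kappa\sigma^{\alpha/(\alpha+p)}\Omega_*$ and

$$\epsilon=\max_{j\le2}\ \sup_{G\in\mathcal G_m}\ \sup_{|u|\le2U}U^j|\Delta_G^{(j)}(u)|.$$

We first show that

$$\epsilon\,\Psi(U)\lesssim h_*^\alpha.\tag{A.7}$$

(a) Suppose that $p\le8\alpha\ell_0$. Then $\ell\asymp p$, so $\Omega_*\asymp p/\lambda_p$ by (A.6). Since $|\Delta_G^{(p)}|\le3\lambda_p^p$, Taylor's formula gives, for $\kappa$ small,

$$\epsilon\le3p^2(2eU\lambda_p/p)^p\lesssim e^{-p}\sigma^{\alpha p/(\alpha+p)}.$$

By Lemma A.2, $\Psi(U)\lesssim e^{p/4}$ and $\Omega_*\lesssim p$. This proves (A.7).

(b) Suppose that $p>8\alpha\ell_0$, so that $\ell=\ell_0$. Put $k_0=2\alpha\ell$, $p'=\lfloor p/2\rfloor\ge2k_0$ and $S=\sum_{k_0<j\le p'}\lambda_j^{-1}$. By (A.6),

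$$\Omega_*\le k_0/\lambda_\ell+S+(p-p')/\lambda_{p'}\lesssim S.$$

For $j\le p'$ we have $r_j^j\le N_{2j}/N_j\le4\lambda_{2j}^{2j}/\lambda_j^j$, and hence $r_j\lesssim\lambda_j$.

Let $k\in[k_0,p')$ be the largest integer with $\sum_{k<j\le p'}\lambda_j^{-1}\ge S/2$. Then $T_k\gtrsim\Omega_*$ for every $G$, and $\Omega_{k+1}>S/2\gtrsim\Omega_*$. In particular, $\Omega_*\lesssim k$. For $\kappa$ small, Lemmas A.1 and A.2 give $\epsilon\lesssim k^2e^{-k}$ and $\Psi(U)\lesssim e^{k/4}$. Since $e^{-k/2}\le\sigma^\alpha$,

$$\epsilon\,\Psi(U)\lesssim\sigma^\alpha k^2e^{-k/4}\lesssim(\sigma/\Omega_*)^\alpha\le h_*^\alpha.$$

This completes the proof of (A.7).

Now take $C_0\ge1/\kappa$, so that $\sigma/h\le U\le\kappa\Omega_p$. The first bound in (A.3) and the variance bound (A.4) do not use independence of $X$ and $Z$, so they still apply. The Fourier transform of $\mathrm E\tilde f_\eta$ is

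$$\phi_K(ht)\phi_X(t)+\frac{\phi_K(ht)}{\phi_\eta(\sigma t)}\,\mathrm E\big\{e^{itX}(\Delta_{G_X}-\Delta_\eta)(\sigma t)\big\}.\tag{A.8}$$

The first term produces a bias of $L_2$ norm $\lesssim h^\alpha$.

For the second, fix a smooth $\omega$ that equals one on $[-1,1]$ and is supported on $[-2,2]$. Let $W_x$ be the function with Fourier transform $\omega(ht)(\Delta_{G_x}-\Delta_\eta)(\sigma t)$. Fourier inversion and two integrations by parts give, uniformly in $x$,

$$|W_x(y)|\lesssim\epsilon\,h^{-1}(1+y^2/h^2)^{-1}.$$

By Young's inequality, $\|\mathrm EW_X(\cdot-X)\|_2\lesssim\epsilon\|f_X\|_2\lesssim\epsilon$. On $|t|\le1/h$, the Fourier transform of $\mathrm EW_X(\cdot-X)$ is the expectation in (A.8). The second term of (A.8) therefore has $L_2$ norm $\lesssim\epsilon\Psi(U)\lesssim h_*^\alpha$, which proves the upper bound.

*Lower bound.* By Lemma A.3, it suffices to show that $R^*_{n,\sigma,m}\gtrsim h_*^{2\alpha}$. By (A.6), $h_*\le\sigma^{1/(\alpha+1)}\lambda_{\ell_0}\lesssim1$. Fix $\delta\in(0,1)$ with $e^{1-1/(2\delta)}\le c_3/6$ and $\delta\ln B\le1/2$.

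(a) Suppose that $p\le\delta\ell_0$. Then $\Omega_*=p/\lambda_p$ and

$$\rho:=\sigma^{\alpha/(\alpha+p)}\le\sigma^{1/(2p)}\le c_3/6.$$

Take $t=4/(c_3h_*)\gtrsim1$. For $|s-t|\le t/2$, we have $2\rho\Omega_*/c_3\le\sigma s\le\Omega_*$. Lemma A.5(ii) gives

$$|\Delta_{G_1}(\sigma s)|\ge(2\rho)^p=2^p\,\Omega_*^\alpha h_*^\alpha\gtrsim h_*^\alpha,$$

where the last step uses (A.6). The second bound of Lemma A.4, with a small fixed $w$, gives the result.

(b) Suppose that $p>\delta\ell_0$. Then $\sigma^{\alpha/(\alpha+p)}\ge e^{-\alpha/\delta}$, so

$$h_*\asymp\sigma/\Omega_*\le\sigma\lambda_{\ell_0}\lesssim\sigma^{1/2}.$$

Let $k=\lceil\delta\ell_0\rceil\le\ell$. Since $k\asymp\ell$, (A.6) gives $\Omega_{p,k}\asymp\Omega_*$. Apply Lemma A.5(i) and put $t=C_1\Omega_{p,k}/\sigma\asymp1/h_*$. For $|s-t|\le B/(\sigma\lambda_k)$,

$$|\Delta_{G_1}(\sigma s)|\gtrsim B^{-k}\gtrsim\sigma^{1/2}\gtrsim h_*^\alpha.$$

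The half-width $B/(\sigma\lambda_k)$ is bounded below by a constant and is at most $t/4$. The second bound of Lemma A.4 again gives the result. □

## References

Abramowitz, M. and Stegun, I.A. (1964). *Handbook of Mathematical Functions.* National Bureau of Standards, Washington.

Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.*, **1**, 137–152.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

Carleman, T. (1926). *Les fonctions quasi analytiques.* Gauthier-Villars, Paris.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

Carroll, R.J. and Hall, P. (2004). Low-order approximations in deconvolution and regression with errors in variables. *J. Roy. Statist. Soc. Ser. B*, **66**, 31–46.

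Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statist. Sinica*, **18**, 1025–1045.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Evdokimov, K.S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

Fan, J. (1991a). Global behaviour of deconvolution kernel estimates. *Statist. Sinica*, **1**, 541–551.

Fan, J. (1991b). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

Fan, J. (1992). Deconvolution with supersmooth distributions. *Canadian J. Statist.*, **20**, 155–169.

Freud, G., Giroux, A. and Rahman, Q.I. (1978). Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canadian J. Math.*, **30**, 358–372.

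Gugushvili, S. and van Es, B. (2008). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. arXiv:0807.3540.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

Jochmans, K. and Weidner, M. (2018). Inference on a distribution from noisy draws. arXiv:1803.04991.

Klebanov, L.B. and Mkrtchyan, S.T. (1986). Estimation of the closeness of distributions in terms of identical moments. *J. Soviet Math.*, **32**, 54–60.

Koehler, F. and Wu, B. (2025). Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint.

Meister, A. (2004). On the effect of misspecifying the error density in a deconvolution problem. *Canadian J. Statist.*, **32**, 439–449.

Nazarov, F., Sodin, M. and Volberg, A. (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions. *Math. Scand.*, **95**, 59–79.

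Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, **27**, 2033–2053.

Stefanski, L. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
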